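# Undecidable ambush and hiding games on convex polygons with algebraic vertices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A traveler crosses an environment, and an adversary wins if the traveler passes within unit distance of its ambush. For planar polygons with source and sink on the outer boundary, Boidot, Marzuoli and Feron express the value of this game through a minimal cut. We show that no algorithmic exact solution extends to interior sources or to three dimensions, even with a uniform reward and no obstacles. Given a convex polygon $P$ with real algebraic vertices, it is undecidable whether the value is $1/2$. This holds when the traveler crosses the prism over $P$, and when the traveler leaves $P$ for the boundary of an empty square. The number of vertices can be bounded by a constant, their coordinates can be confined to one number field, and two ambushes always block every path. The same polygons make it undecidable whether the classical hiding game has value $1/2$, and whether the fractional covering number by unit discs is $2$. For the prism and the hiding game, the value can still be approximated to any precision.**

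## I. Introduction

In an ambush game, a traveler (BLUE) chooses a path from a source to a sink while an adversary (RED) chooses an ambush site. RED wins if the path comes within its reach. Both players randomize, and the value of the game is the probability of capture under optimal play.

Ruckle [2] studied such games on a rectangle. Boidot, Marzuoli and Feron [1] considered polygons with holes whose source and sink lie on the outer boundary. Using continuous flows and thick paths [3], [4], they identify the value with $1/l$, where $l$ is the number of ambushes in a minimal cut [1, Theorem III.2]. RED draws one of these $l$ ambushes, and BLUE draws one of $l$ well separated paths. They expect the theorem to survive when the terminals leave the boundary, and they leave exact solutions in higher dimensions open.

Both extensions lead to the *hiding game*, in which BLUE chooses a point instead of a path. This game goes back to Gale and Glassey; see Garrec [6], who proves that its value exists and finds the asymptotics for small reach. On a convex set, the value is the reciprocal of the fractional covering number studied by Artstein-Avidan and Slomka [7]. Exact values are known in few cases. On a disc, Danskin [5] found values that are not reciprocals of integers, so some correction to the cut formula should be expected. We ask:

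- Can a corrected formula, or any algorithm, solve the game exactly with an interior source or in three dimensions?
- Can one at least recognize the environments in which the uniform strategy on a minimal cut is optimal?

Both answers are negative for convex polygons with algebraic vertices and no obstacles. First, we prove that it is undecidable whether the value is $1/2$, although the minimal cut has two ambushes and the number of vertices is bounded. Second, when the value of one of our instances is $1/2$, BLUE has an optimal strategy, but none with finitely many paths. Third, for the prism and the hiding game, the decision problem is exactly as hard as the complement of the halting problem.

We know of no published undecidability result for these games or for fractional covering numbers. Ordinary covering problems for polygons can be $\exists\mathbb R$-complete [8], [9], but they are decidable, as is covering by a given number of discs. Here it is the linear relaxation that is undecidable. The undecidable geometric games of [10] have unboundedly many rounds, whereas ours have one. We borrow two ideas. Positions on short segments serve as variables, as in [8]. Diophantine equations are encoded by digit counts, as in the theory of regular sequences [11], [12].

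Section II describes the games and states the results. Section III gives an undecidable system of inequalities between distribution functions that tolerates small errors. Section IV turns this system into a convex polygon. Section V concludes, and the Appendix contains the remaining proofs.

## II. Ambush Games on Convex Polygons

### A. Game description

The reach of RED is $1$. We write $D(z)$ and $D^\circ(z)$ for the closed and open unit discs centered at $z$.

**Definition II.1.** *(Three games)* Let $P\subset(-3,3)^2$ be a convex polygon.

- In the *corridor game*, BLUE chooses a path in $P\times[0,1]$ from $P\times\{0\}$ to $P\times\{1\}$. RED chooses a site in this prism.
- In the *field game*, BLUE chooses a path in $[-3,3]^2\setminus\operatorname{int}P$ from $\partial P$ to the boundary of the square. RED chooses a site in the square. As in [1], the site need not be accessible to BLUE.
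- In the *hiding game*, each player chooses a point of $P$.

RED receives $1$ if its site is within distance $1$ of BLUE's path or point, and $0$ otherwise.

A mixed strategy *guarantees* $c$ for BLUE if the expected payoff is at most $c$ against every site. It guarantees $c$ for RED if the expected payoff is at least $c$ against every choice of BLUE. The game has value $c$ if both players can guarantee numbers arbitrarily close to $c$.

The *fractional covering number* $N^*(P)$ is the least total mass of a measure on the plane that gives mass at least $1$ to $D(q)$ for every $q\in P$.

We use Tarski's theorem that first-order statements about the ordered field of reals, with algebraic parameters, are decidable [14]. The following upper bound is proved in Appendix VI-A.

**Proposition II.1.** *The corridor game and the hiding game have the same value $\mathcal V(P)=1/N^*(P)$. If $P$ has algebraic vertices, $\mathcal V(P)$ can be computed to any prescribed precision.*

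### B. Main result

Let $\mathcal H\subset\mathbb N$ be the halting set.

**Theorem II.1.** *There are an integer $N$, a real number field $\mathbb K$, and an algorithm that maps each $\alpha\in\mathbb N$ to a convex polygon $P_\alpha$. This polygon has diameter less than $2$ and at most $N$ vertices, all in $\mathbb K^2$. In each of the three games on $P_\alpha$:*

*(a) Two ambushes can intercept every choice of BLUE, and one cannot.*

*(b) If $\alpha\notin\mathcal H$, BLUE can guarantee $1/2$, so the value is $1/2$. No finitely supported strategy of BLUE guarantees $1/2$.*

*(c) If $\alpha\in\mathcal H$, a finitely supported strategy of RED guarantees more than $1/2$.*

**Corollary II.1.** *Consider convex polygons with at most $N$ vertices, all in $\mathbb K^2$. For each of the three games, it is undecidable whether the value is $1/2$. For the corridor and hiding games this problem is $\Pi^0_1$-complete, as is deciding whether $N^*(P)=2$. In these two games, no computable function of $P$ bounds the number of sites that RED needs in case (c).*

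*Proof.* The theorem reduces the complement of $\mathcal H$ to each problem. By Proposition II.1, the condition $\mathcal V(P)\ne1/2$ is recursively enumerable. For a given $m$, the statement that RED can guarantee more than $1/2$ with $m$ sites is first-order in the hiding game. By projection, it is equivalent to the same statement in the corridor game. A computable bound on $m$ would therefore decide $\mathcal H$. □

## III. Inequalities Between Distribution Functions

### A. Mathematical formulation

A *tail* is a function $G(t)=\mu([t,\infty])$, $t\in\mathbb R$, where $\mu$ is a probability measure on $[0,\infty]$. It is nonincreasing and equals $1$ for $t\le0$. Let $E$ be the tail of the unit mass at $0$.

**Definition III.1.** *(Tail system)* A tail system has finitely many variables $v$, each standing for a tail $G_v$. One of them is fixed to be $E$. There are finitely many constraints, either *linear* or *doubling*:

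$$\sum_{r\in A}G_{v(r)}(t+s_r)\le\sum_{r\in B}G_{v(r)}(t+s_r),\qquad\qquad G_v(t)\le G_{v'}(2t).\tag{1}$$

Here $A\neq\emptyset$, and the shifts satisfy $s_r\in\frac12\mathbb Z$ and $s_r\ge-1$. Each occurrence of a variable in a constraint is a *left term* or a *right term*. The system is *normal* if:

- every variable occurs;
- there are as many variables as left terms;
- no variable occurs both as a left term and as a right term of doubling constraints.

**Definition III.2.** *(Solutions)* An *exact solution* satisfies (1) for all real $t$. An *approximate solution* satisfies, for all $t\ge0$ and with $\rho=2^{-t}/100$,

$$\sum_{r\in A}G_{v(r)}(t+s_r+\rho)\le\sum_{r\in B}G_{v(r)}(t+s_r-\rho),\qquad G_v(t)\le G_{v'}(2t-\tfrac12).\tag{2}$$

The errors in (2) will absorb the curvature of RED's disc.

### B. An undecidable system

**Theorem III.1.** *There is a computable family of normal tail systems $\mathcal S_\alpha$, $\alpha\in\mathbb N$, which differ only in their shifts and have the following properties.*

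*(i) If $\alpha\notin\mathcal H$, then $\mathcal S_\alpha$ has an exact solution with no mass at $\infty$.*

*(ii) If $\mathcal S_\alpha$ has an approximate solution, then $\alpha\notin\mathcal H$, and one of the measures of that solution has infinite support.*

*Proof.* **Step 1: digit counts.** Every recursively enumerable set is Diophantine [13]. So there is an integer polynomial $U$ such that $\alpha\in\mathcal H$ if and only if $U(\alpha,x)=0$ for some $x\in\mathbb N^{k-1}$. After adding an unused unknown, we may require $x\ne0$.

For $n\ge1$ and $0\le i<k$, let $b_i(n)$ count the ones in the binary expansion of $n$ at positions congruent to $i$ modulo $k$. The least significant position is $0$. Put

$$b=(b_0,\dots,b_{k-1}),\qquad \ell(n)=\lfloor\log_2n\rfloor,\qquad \omega=\sum_{0\le i<\alpha}2^{ki}.$$

For any $0<\beta<1$, we claim that $\alpha\notin\mathcal H$ if and only if

$$\beta^{\ell(n+\omega)}\bigl(1-U(b(n+\omega))^2\bigr)\le\beta^{\ell(n)}\,b_0(n)\qquad\text{for all }n\ge1.\tag{3}$$

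If $b_0(n)\ge1$, the inequality always holds. If $b_0(n)=0$, adding $\omega$ causes no carry, so $b(n+\omega)=(\alpha,b_1(n),\dots,b_{k-1}(n))$. The inequality then says that $U$ does not vanish at this point. Every nonzero $x$ arises from such an $n$, which proves the claim.

Let $m(n)$ be the vector of all monomials in $b(n)$ of degree at most $2\deg U$. For $j\in\{0,1\}$, the vector $b(2n+j)$ is a cyclic shift of $b(n)$ with $j$ added to its first entry. Hence $m(2n+j)=M_jm(n)$ for nonnegative integer matrices $M_0,M_1$. Choose integer vectors $\varphi,\psi$ with $\varphi\cdot m=1-U(b)^2$ and $\psi\cdot m=b_0$.

In this proof, norms are $\ell^1$ norms. Fix a rational $\beta\in(0,1)$ with $\beta(\|M_0\|+\|M_1\|)\le1/8$. For a small rational $\beta_0>0$ and $n\geq1$, define

$$\nu(n)=\beta_0\beta^{\ell(n)}m(n),\qquad g^*(n)=\sum_{i\ge n}\nu(i),$$

$$h^*(n)=g^*(\lceil n/2\rceil),\qquad\sigma^*(n)=\sum_{i\ge n}\|g^*(i)\|.$$

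We have $\|\nu(n)\|=O(\beta_0n^{-3})$. We can therefore fix $\beta_0$ so that every coordinate $f$ of $g^*,h^*,\sigma^*$ satisfies

$$0\le f(n)-f(n+1)\le\frac1{n(n+1)},\qquad f(n)\to0.\tag{4}$$

In particular $f(1)\le1$. The vectors $a=\sum_n\nu(n)$ and $a'=\sum_nn\nu(n)$ solve the nonsingular linear systems

$$a=\nu(1)+\beta(M_0+M_1)a,\qquad a'=\nu(1)+2\beta(M_0+M_1)a'+\beta M_1a.$$

Thus $g^*(1)=a$ and $S:=\sigma^*(1)=\|a'\|$ are rational. They do not depend on $\alpha$.

**Step 2: inequalities between sequences.** Consider unknown sequences $g,h,\sigma$ with the same dimensions as $g^*,h^*,\sigma^*$. Their coordinates are required to be nonincreasing maps $\mathbb Z\to[0,1]$ that equal $1$ for $n\le0$. For all $n\ge1$, impose coordinatewise

$$\begin{aligned}
g(n)&\ge E(n-1)\,a,&&\text{(5a)}\\
g(n)&\le h(2n),&&\text{(5b)}\\
g(n+1)&\ge\beta M_0h(n+1)+\beta M_1h(n),&&\text{(5c)}\\
\sigma(n)&\ge\sigma(n+1)+\textstyle\sum_i g_i(n),&&\text{(5d)}\\
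\sigma(n-1)&\ge\sigma(n)+(1-S)E(n-1),&&\text{(5e)}\\
\psi\cdot(g(n)-g(n+1))&\ge\varphi\cdot(g(n+\omega)-g(n+\omega+1)).\qquad&&\text{(5f)}
\end{aligned}$$

Splitting the sum defining $g^*$ by parity gives

$$g^*(2n)=\beta(M_0+M_1)g^*(n),\qquad g^*(2n+1)=\beta M_0g^*(n+1)+\beta M_1g^*(n).$$

So $(g^*,h^*,\sigma^*)$, extended by $1$ for $n\le 0$, satisfies (5a)–(5e), with equality in (5c). It satisfies (5f) exactly when (3) holds.

Conversely, take any solution of (5). By (5b) and monotonicity, $h(n)\ge g(\lceil n/2\rceil)$. Induction using (5a) and (5c) gives $g(n)\ge g^*(n)$ for all $n\ge1$. By (5d), and (5e) at $n=1$,

$$\sum_{n\ge1}\|g(n)\|\le\sigma(1)\le S=\sum_{n\ge1}\|g^*(n)\|.$$

Hence $g=g^*$, and (5f) gives (3). Thus (5) is solvable if and only if $\alpha\notin\mathcal H$, and every solution has $g=g^*$.

**Step 3: the tail system.** Introduce a variable for each coordinate of $g,h,\sigma$. Turn (5b) into doubling constraints. In every other inequality of (5), clear denominators, move negative terms across, write integer coefficients as repeated terms, and replace $n$ by $t$. Then add one right term $E(t)$ for each left term. This makes the constraint true for $t\le0$ and does not change it for $t>0$.

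Add one more variable $C$. For each variable $G\neq E$ introduced so far, including $C$, impose

$$G(t)-G(t+\tfrac12)\le C(t-1)-C(t-\tfrac12)+E(t)-E(t+\tfrac12),\tag{6}$$

with the negative terms moved across. There are now at least as many left terms as variables. Finally, add the constraint $E(t)\le E(t)+\sum_vG_v(t)$, where the sum runs over just enough new variables to make the two numbers equal. The result is a normal system $\mathcal S_\alpha$, in which $\alpha$ affects only the shifts $\omega$ and $\omega+1$.

Suppose that $\alpha\notin\mathcal H$. Represent each coordinate $f$ of $g^*,h^*,\sigma^*$ by the tail $f(\lceil t\rceil)$. Give $C$ an atom of mass $1/((n+1)(n+2))$ at each integer $n\ge0$, and set the last group of variables equal to $E$. The constraints coming from (5) hold.

In (6), the interval $[t,t+\frac12)$ contains at most one integer $n$. If $n=0$, the right side is at least $1$. If $n\ge1$, the constraint follows from (4). In all other cases the left side is zero and the right side is nonnegative. This proves (i).

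**Step 4: rounding.** Take an approximate solution. Put $\rho_n=2^{-n}/100$, $r_{-1}=0$ and $r_n=r_{n-1}+2\rho_n$, so that $r_n<0.04$. We show by induction that every $G$ subject to (6) is constant on

$$I_n=(n+r_n,\;n+1-r_n),\qquad n\ge-1.$$

The case $n=-1$ is clear. Let $n\ge0$ and

$$n+r_{n-1}+\rho_n<t<n+\tfrac12-r_{n-1}-\rho_n.$$

By monotonicity, the approximate form of (6) at $t$ remains true with $\rho_n$ in place of $\rho$. The two arguments of $C$ lie in $I_{n-1}$, and the two arguments of $E$ are positive. These terms cancel, leaving $G(t+\rho_n)\le G(t+\frac12-\rho_n)$. So $G$ is constant between these two points. As $t$ varies, these overlapping intervals cover $I_n$.

For each coordinate of $g,h,\sigma$, define its value at $n$ to be $G(n-\frac12)$, where $G$ is the corresponding tail. Evaluate the linear constraints coming from (5) at $t=n-\frac12$, and the doubling constraints at $t=n-\frac18$. By constancy on the intervals $I_n$, we obtain (5) with no error. Hence $\alpha\notin\mathcal H$ and $g=g^*$. The coordinate of $g^*$ belonging to the constant monomial is strictly decreasing for $n\ge1$, so its measure has infinite support. □

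## IV. Construction of the Environment

The polygon will be the convex hull of points and short segments near the unit circle, arranged in almost antipodal pairs. To guarantee $1/2$, BLUE must give equal mass to the two members of each pair. A disc that meets at most one member of each pair then captures at most $1/2$.

A disc can meet both members of a pair only if its center is near a prescribed point. There it misses parts of certain other pairs, and BLUE needs the missed mass to compensate for the extra captured mass. These conditions will be the constraints of $\mathcal S_\alpha$.

### A. Wires and gates

**Definition IV.1.** *(Circuit)* The *wires* are the variables of $\mathcal S_\alpha$, together with one *link* $r$ for each term $r$. Each *gate* $\gamma$ has a set $A(\gamma)$ of left wires and a set $B(\gamma)$ of right wires.

- Each constraint $j$ is a gate. Its left and right wires are the links of its left and right terms.
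- Each term $r$, with variable $v(r)$, has a *copy gate* $\hat r$. For a left term, $A(\hat r)=\{v(r)\}$ and $B(\hat r)=\{r\}$. For a right term, these sets are exchanged.

The incidence of a doubling gate with its left wire is *tangent*. Every other incidence is *transversal* and has a factor $\kappa\in(0,2]$. The factor is $2^{-s_r}$ for a link $r$ at a linear constraint, $1$ at a copy gate, and $2^{1/4}$ for the right wire of a doubling gate.

We also partition the wires into sets $O(\gamma)$ with $|O(\gamma)|=|A(\gamma)|$. Order the links cyclically and let $O(\hat r)$ consist of the predecessor $r^-$ of $r$. Distribute the variables among the sets $O(j)$, which is possible by normality.

Let $K$ be the set of all wires and gates. Only the factors $\kappa$ depend on $\alpha$.

### B. Placement of the pairs

The three lemmas of this subsection are proved in Appendices VI-B and VI-C.

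**Lemma IV.1.** *There are pairwise nonparallel rational lines $L_k$ with unit normals $u_k$, for $k\in K$, and distinct points $\bar z_\gamma,\bar y_\gamma$, for the gates $\gamma$, with the following properties.*

*(i) The lines through $\bar z_\gamma$ are exactly $L_\gamma$ and the $L_f$ with $f\in A(\gamma)\cup B(\gamma)$. The lines through $\bar y_\gamma$ are exactly $L_\gamma$ and the $L_f$ with $f\in O(\gamma)$.*

*(ii) We have $\langle u_f,u_\gamma\rangle<0$ for $f\in A(\gamma)\cup B(\gamma)$. For some unit vector $t_\gamma\perp u_\gamma$, the product $\langle u_f,t_\gamma\rangle$ is positive on $A(\gamma)$ and negative on $B(\gamma)$. Any two normals of wires in $O(\gamma)$ have inner product greater than $1/2$.*

*(iii) Let $v\in O(j)$ be a variable. On $L_v$, the points $\bar z_\gamma$ with $v\in A(\gamma)$ lie on one side of $\bar y_j$, and those with $v\in B(\gamma)$ lie on the other.*

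We shrink this arrangement and bend the lines of the wires into unit circles. The resulting points $z_\gamma,y_\gamma$ are called *centers*. Each $k\in K$ has a *home* $o_k$, defined by $o_\gamma=z_\gamma$ for a gate and $o_f=y_\gamma$ for a wire $f\in O(\gamma)$.

**Lemma IV.2.** *For small rational $\varepsilon>0$ there are algebraic points*

$$z_\gamma=\varepsilon\bar z_\gamma+O(\varepsilon^2),\qquad y_\gamma=\varepsilon\bar y_\gamma+O(\varepsilon^2),\qquad p_k=u_k+O(\varepsilon)$$

*with $|p_k-o_k|=1$ for all $k$, and $p_k=o_k+u_k$ for gates and variables. Put $p'_k=2o_k-p_k$. For each center $z\ne o_k$:*

*(i) If $k=\gamma$ and $z=y_\gamma$, both $p_k$ and $p'_k$ lie outside $D(z)$.*

*(ii) If $z=z_\gamma$ and $k\in A(\gamma)\cup B(\gamma)$, then $|p_k-z|=1<|p'_k-z|$.*

*(iii) Otherwise, one of $p_k,p'_k$ lies in $D^\circ(z)$ and the other lies outside $D(z)$.*

**Definition IV.2.** *(Features)* Let $\eta>0$, and let $d_f$ be a vector with $0<|d_f|<\eta$ for each wire $f$. Each $k\in K$ has a pair of *features*. Its *back feature* is the point $p'_k+\eta(p_k-o_k)$. Its *front feature* is

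$$Q_\gamma=\{p_\gamma\},\qquad Q_f=\{p_f+xd_f:0\le x\le1\}\quad(f\ne E),\qquad Q_E=\{p_E+d_E\}.$$

We call $x$ the *parameter* of $p_f+xd_f$. The *directions* of the front and back features are $u_k$ and $-u_k$. Let $Q$ be the union of all features, and let $P=\operatorname{conv}Q$.

The unit vectors orthogonal to some $u_k$ cut the unit circle into open arcs. Let $\mathcal W=-\mathcal W$ contain one vector from each arc. The *ray* of $q\in Q$ is $\{sq:s\ge1\}$.

**Lemma IV.3.** *There is $\tau>0$, depending only on the normals, such that the following hold for all small enough $\varepsilon$ and $\eta$.*

*(i) The features are disjoint. The polygon $P$ has diameter less than $2$ and contains the disc $|z|\le\tau$.*

*(ii) For $w\in\mathcal W$, the disc $D^\circ(\tau w)$ contains every feature whose direction has positive inner product with $w$.*

*(iii) There is a map $\phi:P\to Q$ with $|q-z|\le|\phi(q)-z|$ whenever $|z|\le\tau$.*

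*(iv) If $|z|\le\tau$, then $D(z)$ meets the ray of $q\in Q$ only if it contains $q$. If $|z|>\tau$, then $D(z)$ does not meet rays from both features of a pair.*

For an incidence of a wire $f$ with a gate $\gamma$, write

$$n=p_f-z_\gamma,\qquad a=\langle n,d_f\rangle,\qquad c=\langle n,t_\gamma\rangle.$$

Here $n$ is a unit vector and $n=u_f+O(\varepsilon)$. We now fix three rational constants in order, independently of $\alpha$.

First, fix $\varepsilon$ small enough for these lemmas, and so that the centers are distinct and lie in $|z|<\tau$. We also require the strict inequalities of Lemma IV.1(ii)–(iii) to persist for the perturbed points. In particular $\langle n,u_\gamma\rangle<0$, and $c$ is positive for left wires and negative for right wires.

Second, fix $\varrho>0$ so that the closed discs of radius $\varrho$ about the centers are disjoint and lie in $|z|\le\tau$. We require the strict inequalities of Lemma IV.2 to persist when each point moves by at most $\varrho$. One further smallness condition, independent of $\alpha$, appears in the proof of Lemma IV.5(i).

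Third, fix $\eta<\varrho$ small enough for Lemma IV.3, and so that the following hold whenever the $d_f$ are short enough.

**(F1)** A unit disc that meets both features of $k$ has its center within $\varrho$ of $o_k$.

**(F2)** For each $\gamma$, some open unit disc centered within $\varrho$ of $y_\gamma$ contains both features of every $f\in O(\gamma)$.

Property (F1) follows by compactness, since $D(o_k)$ is the only closed unit disc containing $p_k$ and $p'_k$. For (F2), take the center $y_\gamma+\frac\eta2u_{f_0}$ with $f_0\in O(\gamma)$. Its squared distance to each $p_f$ is at most $1-\eta/2+\eta^2/4<1$. Its distance to each of their back features is at most $1-\eta/2$.

### C. Ambushes near a gate

**Lemma IV.4.** *Fix $\alpha$. For $\lambda>0$ one can define nonzero vectors $d_f$ and numbers $e_\gamma>0$, all tending to $0$ with $\lambda$, such that*

$$\begin{aligned}&\kappa a=ce_\gamma,\quad|d_f|^2=o(e_\gamma)&&\text{at transversal incidences},\\&a=0,\quad|d_f|^2=2ce_\gamma&&\text{at tangent incidences}.\end{aligned}\tag{7}$$

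*Proof.* For a variable $v$, take $d_v\perp u_v$. Its length is $\lambda^3$ if $v$ occurs on the right of a doubling constraint, and $\lambda^2$ otherwise. At a copy gate of $v$ we have $a=\langle o_v-z_\gamma,d_v\rangle$. By Lemma IV.1(iii), we can orient $d_v$ so that $a$ and $c$ have the same sign at all these gates. Define $e_\gamma=a/c$ there. This has the same order as $|d_v|$. For each linear constraint $j$, put $e_j=\lambda^2$.

A link has exactly two incidences. The two vectors $n$ are distinct unit vectors close to $u_r$, so they are linearly independent. We can therefore prescribe both values of $a$, and this determines $d_r$. For the links of a linear constraint, prescribe them by (7). Then $|d_r|^2=O(\lambda^4)$, while both scales $e_\gamma$ have order at least $\lambda^3$.

At a doubling gate $j$, begin with the left link $r$. Prescribe $a=0$ at $j$ and $a=ce_{\hat r}$ at its copy gate. By normality $e_{\hat r}$ has order $\lambda^2$, and so does $|d_r|$. Define $e_j=|d_r|^2/(2c)$, using $c$ at the tangent incidence. This has order $\lambda^4$. The right link $r'$ joins gates with scales of orders $\lambda^4$ and $\lambda^3$. Prescribing its two values of $a$ by (7) gives $|d_{r'}|^2=O(\lambda^6)$, as required. □

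Write a site near a gate as

$$z=z_\gamma+y,\qquad y=\xi t_\gamma+\zeta u_\gamma,\qquad X=\xi/e_\gamma.$$

Let $D_{\gamma,X}$ be the open unit disc centered at the site with $\xi=e_\gamma X$ and $\zeta=\xi^2$. Put $\delta=10^{-4}$.

**Lemma IV.5.** *For small enough $\lambda$, the following hold at every gate $\gamma$.*

*(i) Suppose that $|y|\le\varrho$, and that $D(z)$ contains $p_\gamma$ and a point of parameter $x>0$ on a wire of $\gamma$. For a transversal left wire, $x<\kappa X$. For a right wire, $x>\kappa X$. For a tangent wire, $X>0$ and $x\le2^{1/8}\sqrt X$.*

*(ii) For $0<|X|\le2$, the disc $D_{\gamma,X}$ is centered within $\varrho$ of $z_\gamma$ and contains both features of $\gamma$. For $X=-1$, it contains $Q_f$ for every right wire $f$. For $X>0$, it contains all points of $Q_f$ whose parameter satisfies*

$$\begin{cases}x\le\kappa X(1-\delta X)&\text{on a transversal left wire},\\x\le(1-\delta)\sqrt X&\text{on a tangent wire},\\x\ge\kappa X(1+\delta X)&\text{on a right wire}.\end{cases}$$

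*Proof.* Write $d=d_f$ and

$$\Phi=|p_f+xd-z|^2-1=2ax-2\langle n,y\rangle+|xd-y|^2.$$

(i) Since $p_\gamma=z_\gamma+u_\gamma$ lies in $D(z)$, we have $2\zeta\ge|y|^2$. If $y\ne0$, then $\zeta>0$ and $\langle n,y\rangle<c\xi$. If $y=0$, then $|xd-y|>0$. In both cases $\Phi\le0$ implies $ax<c\xi$. At a transversal incidence this reads $a(x-\kappa X)<0$, and $a$ has the sign of $c$.

At a tangent incidence it gives $\xi>0$, and

$$|xd-y|^2\le2\langle n,y\rangle\le2c\xi.$$

From $\langle n,y\rangle\ge0$ we get $\zeta\le c\xi/|\langle n,u_\gamma\rangle|$. Thus $|y|\le C_0\xi$, where $C_0$ was determined once $\varepsilon$ was fixed. Since $\xi\le\varrho$, a small enough choice of $\varrho$ gives

$$x|d|\le\sqrt{2c\xi}+C_0\xi\le2^{1/8}\sqrt{2c\xi}=2^{1/8}|d|\sqrt X.$$

(ii) For small $\lambda$ we have $|y|\le2|\xi|<\eta$ and $|y|^2<2\zeta$. These give the assertions about the center and the features of $\gamma$. Moreover,

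$$\Phi\le2(ax-c\xi)+2\xi^2+(x|d|+2|\xi|)^2.$$

Below, $o(1)$ denotes positive quantities that tend to $0$ with $\lambda$ and do not depend on $x$ or $X$. At a transversal incidence, (7) gives

$$\frac{\Phi}{2|a|}\le\pm(x-\kappa X)+o(1)(X^2+x^2),$$

with $+$ for left wires and $-$ for right wires.

For a left wire and $x$ in the stated range, this is at most $(-\delta\kappa+o(1))X^2<0$. For a right wire, the bound is decreasing in $x\in[0,1]$. At $x=\kappa X(1+\delta X)$ with $X>0$, it is again at most $(-\delta\kappa+o(1))X^2$. For $X=-1$, it is at most $-\kappa+o(1)$ throughout $[0,1]$.

At a tangent incidence, $2c\xi=|d|^2X$. Therefore

$$\Phi/|d|^2\le-X+o(1)X+\bigl(x+o(1)\sqrt X\bigr)^2,$$

which is negative for $0\le x\le(1-\delta)\sqrt X$. □

The requirements on $\lambda$ are that all $|d_f|$ lie below a fixed rational bound and that Lemma IV.5 hold. These are first-order conditions with algebraic parameters. Testing $\lambda=1/2,1/4,\dots$ finds a suitable value, and we let $P_\alpha$ be the resulting polygon.

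This polygon has at most $N=3|K|$ vertices. Lemma IV.4 uses only field operations. Hence all vertices have coordinates in the number field $\mathbb K$ generated by $2^{1/4}$ and the coordinates of the fixed normals, centers and points $p_k$.

### D. Optimal policies

Suppose that a probability measure $\mu$ on $Q$ gives the same mass $w_k$ to both features of each $k$, so that $\sum_kw_k=1/2$. Let $D$ be an open or closed unit disc. By Lemma IV.2, if $D$ is centered within $\varrho$ of $y_\gamma$, then

$$\mu(D)\le\frac12+\sum_{f\in O(\gamma)}w_f-w_\gamma.\tag{8}$$

If it is centered within $\varrho$ of $z_\gamma$, then

$$\mu(D)\le\frac12+w_\gamma-\sum_{f\in A(\gamma)\cup B(\gamma)}\mu(Q_f\setminus D).\tag{9}$$

Equality holds in each case when $D$ contains both features of every $k$ whose home is that center.

We identify the parameter $x\in[0,1]$ with $t=-\log_2x\in[0,\infty]$. The distribution function $F(x)$ of the parameter then corresponds to the tail $G(t)=F(2^{-t})$. The single point $Q_E$ corresponds to $E$.

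**Proposition IV.1.** *If $\mathcal S_\alpha$ has an exact solution with no mass at $\infty$, there is a probability measure $\mu$ on $Q$ such that every closed unit disc meets the ray of a $\mu$-random point with probability at most $1/2$.*

*Proof.* Give mass $W$ to each feature of a wire, and mass $|A(\gamma)|W$ to each feature of a gate $\gamma$. Choose $W$ so that the total is $1$. On $Q_v$, distribute the parameter according to the solution. On $Q_r$, use the distribution of $v(r)$. All parameters are positive almost surely.

For $|z|>\tau$, Lemma IV.3(iv) gives the result. For $|z|\le\tau$, it suffices to bound $\mu(D(z))$. If $D(z)$ meets at most one feature of each pair, its mass is at most $1/2$. Otherwise it meets both features of some $k$, and (F1) applies. If $k$ is a wire, (8) gives the bound because $|O(\gamma)|=|A(\gamma)|$.

If $k$ is a gate $\gamma$, then $p_\gamma\in D(z)$ and Lemma IV.5(i) applies. By (9), we must show that the missed mass on the wires of $\gamma$ is at least $|A(\gamma)|W$. For $X\le0$, all the mass on the left wires is missed. For $X>0$ at a linear or copy gate, the missed mass is at least

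$$W\sum_{f\in A(\gamma)}\bigl(1-F_f(\kappa_fX)\bigr)+W\sum_{f\in B(\gamma)}F_f(\kappa_fX)\ge|A(\gamma)|W.$$

The inequality follows from (1) at a linear gate, and is an equality at a copy gate. At a doubling gate, the missed mass is at least

$$W\bigl(1-F_v(2^{1/8}\sqrt X)+F_{v'}(2^{1/4}X)\bigr)\ge W,$$

because $F_v(x)\le F_{v'}(x^2)$. □

**Proposition IV.2.** *Let $\mu$ be a probability measure on $Q$ with $\mu(D^\circ(z))\le1/2$ for all $|z|\le\tau$. Then every $Q_v$ has positive mass, and the conditional distributions on the $Q_v$ form an approximate solution of $\mathcal S_\alpha$.*

*Proof.* **The masses.** For $w\in\mathcal W$, consider the features whose directions have positive inner product with $w$. By Lemma IV.3(ii), both this family and its complement have mass at most $1/2$. So each has mass exactly $1/2$. Moving $w$ across a vector orthogonal to $u_k$, into the next arc, exchanges only the two features of $k$. These therefore have the same mass $w_k$.

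Apply (8) to the disc in (F2), and (9) to $D_{\gamma,-1}$. Both hold with equality, so

$$\sum_{f\in O(\gamma)}w_f\le w_\gamma\le\sum_{f\in A(\gamma)}w_f.\tag{10}$$

At a copy gate, $D_{\gamma,2}$ contains the front feature of the left wire. Hence $w_\gamma$ is also at most the mass of the right wire. For every term $r$, this gives

$$w_{r^-}\le w_{\hat r}\le\min(w_r,w_{v(r)}).$$

Going around the cycle shows that all links and copy gates have the same mass $W$, and that every variable has mass at least $W$. Now (10) at the constraints forces $w_v=W$ for all variables and $w_j=|A(j)|W$. Since the total mass is $1$, we have $W>0$.

**The distributions.** Let $F_f$ be the conditional distribution function of the parameter on $Q_f$. Apply (9), with equality, to $D_{\gamma,X}$ for $0<X\le2$. At a linear or copy gate we obtain

$$\sum_{f\in A(\gamma)}F_f\bigl(\kappa_fX(1-\delta X)\bigr)\le\sum_{f\in B(\gamma)}F_f\bigl(\kappa_fX(1+\delta X)\bigr).\tag{11}$$

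At a doubling gate with left link $r$ and right link $r'$, we obtain

$$F_r\bigl((1-\delta)\sqrt X\bigr)\le F_{r'}\bigl(2^{1/4}X(1+\delta X)\bigr).\tag{12}$$

At a copy gate with left wire $f$ and right wire $f'$, it follows that

$$F_f(x)\le F_{f'}\bigl(x(1+4\delta x)\bigr)\qquad\text{for all }x>0.\tag{13}$$

Indeed, for $x\le1$ take $X=x(1+2\delta x)$ in (11), and use $X^2\le2x^2$. For $x>1$ the right side equals $1$.

Let $0<X\le1$, and let $r$ be a term of a linear constraint. Since $\kappa\le2$, inequality (13) gives

$$\begin{aligned}F_{v(r)}\bigl(\kappa X(1-9\delta X)\bigr)&\le F_r\bigl(\kappa X(1-\delta X)\bigr)&&\text{for a left term},\\F_r\bigl(\kappa X(1+\delta X)\bigr)&\le F_{v(r)}\bigl(\kappa X(1+14\delta X)\bigr)&&\text{for a right term}.\end{aligned}$$

Also $2^{-X/100}\le1-9\delta X$ and $1+14\delta X\le2^{X/100}$. Substituting into (11) with $X=2^{-t}$ gives the linear constraints in (2).

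For a doubling constraint and $0<x\le1$, take $X=x^2(1+4\delta)^2/(1-\delta)^2\le1.01x^2$. Applying (13), (12) and (13) in turn gives

$$F_v(x)\le F_{v'}\bigl(2^{1/4}X(1+2\delta)(1+8\delta)\bigr)\le F_{v'}(\sqrt2\,x^2).$$

This is the doubling constraint in (2). □

*Proof of Theorem II.1.* The algorithm, $N$ and $\mathbb K$ were given after Lemma IV.5. The diameter bound is in Lemma IV.3(i).

In each game, every choice of BLUE has a starting point in $P$, where we identify $P\times\{0\}$ with $P$. The sites $|z|\le\tau$ are available to RED, and such a site intercepts BLUE whenever it covers the starting point. Conversely, each $q\in Q$ gives a choice for BLUE: the segment $\{q\}\times[0,1]$, the part of the ray of $q$ between $\partial P$ and the boundary of the square, or the point $q$. A site $z$, projected to the plane if necessary, intercepts this choice only if $D(z)$ meets the ray of $q$.

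(a) For $w\in\mathcal W$, the discs $D(\pm\tau w)$ cover $Q$. By Lemma IV.3(iii) they cover $P$. If one disc met all the rays, Lemma IV.3(iv) would force it to contain $Q$. By (F1), its center would then be within $\varrho$ of two different centers, which is impossible.

(b) Let $\alpha\notin\mathcal H$. Theorem III.1(i) and Proposition IV.1 give BLUE a strategy that guarantees $1/2$. By (a), RED guarantees $1/2$ too.

Suppose that a finitely supported strategy of BLUE guaranteed $1/2$. Applying $\phi$ to its starting points would give a finitely supported measure satisfying the hypothesis of Proposition IV.2. This contradicts Theorem III.1(ii).

(c) Let $\alpha\in\mathcal H$. The probability measures on $Q$ form a weakly compact set, in which each condition $\mu(D^\circ(z))\le1/2$ is closed. By Proposition IV.2 and Theorem III.1(ii), these conditions for $|z|\le\tau$ have no common solution. So finitely many of them, at sites $z_1,\dots,z_m$, have no common solution.

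Classify the points of $Q$ by the discs $D^\circ(z_i)$ that contain them. This gives a finite matrix game whose value exceeds $1/2$. By the minimax theorem, some distribution on $z_1,\dots,z_m$ covers every point of $Q$ with probability at least that value. By Lemma IV.3(iii), it does the same for every point of $P$. □

## V. Conclusion

For convex polygons with algebraic vertices, no algorithm decides whether the uniform strategy on a minimal cut is optimal in the corridor game or the field game. Removing obstacles, keeping the reward uniform and bounding the number of vertices do not help. The cut size two is the smallest possible, since a cut with one ambush gives value $1$.

The result also limits sampling methods. When one of our instances has value $1/2$, no finite network supports an optimal strategy for BLUE. In the corridor and hiding games, approximation remains possible, but no computable precision suffices to settle whether the value is $1/2$.

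Two questions remain. Our construction intersects unit circles, so it does not prove undecidability for rational vertices. We have also not estimated $N$, and the least number of vertices for which the problem is undecidable is unknown.

## VI. Appendix

### A. Approximation of the value

*Proof of Proposition II.1.* The hiding game on a nonempty compact set has a value [6, Proposition 3]. In the corridor, BLUE can play a hiding strategy along vertical segments, and RED can play one in the source face. Hence the two games have the same value.

Projecting a site onto the convex set $P$ does not increase its distance to any point of $P$. Thus $1/\mathcal V(P)$ is the supremum of the masses of measures on $P$ that give mass at most $1$ to every closed unit disc. This supremum equals $N^*(P)$ by [7, Theorem 1.3].

Let $\mathcal V_m^+$ and $\mathcal V_m^-$ be the best guarantees of BLUE and RED in the hiding game when they choose uniformly from a list of $m$ points, with repetitions allowed. These are multiples of $1/m$, computable by Tarski's theorem, and $\mathcal V_m^-\le\mathcal V(P)\le\mathcal V_m^+$.

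Discs have finite VC dimension, so empirical measures of independent samples converge uniformly on discs [15]. Sampling nearly optimal strategies shows that both bounds tend to $\mathcal V(P)$. It suffices to increase $m$ until they are close enough. □

### B. The arrangement and its bending

*Proof of Lemma IV.1.* For the constraints $j$, choose rational points $\bar z_j$ near $(0,0)$ and $\bar y_j$ near $(1,0)$. Require that no three be collinear and that the lines $L_j=\bar z_j\bar y_j$ be pairwise nonparallel. Take $u_j$ near $(0,-1)$ and $t_j$ near $(-1,0)$.

We add the other lines one at a time. Each passes through a prescribed *pivot*, with its direction in a prescribed open interval. We choose it rational and not parallel to any earlier line. Apart from its pivot, it must avoid all points $\bar z_j,\bar y_j$ and all intersections of earlier lines. This excludes only finitely many directions.

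1. For a variable $v\in O(j)$, use the pivot $\bar y_j$ and a normal near $(1,0)$.
2. For a term $r$ of $j$, use the pivot $\bar z_j$. Take its normal near $(-1,1)/\sqrt2$ for a left term, and near $(1,1)/\sqrt2$ for a right term.
3. For a copy gate $\hat r$, use the pivot $\bar z_{\hat r}=L_r\cap L_{v(r)}$ and a normal near $-(u_r+u_{v(r)})/|u_r+u_{v(r)}|$. Put $\bar y_{\hat r}=L_{\hat r}\cap L_{r^-}$.

The avoidance rule gives distinct points and property (i). The choices of normals give (ii). At a copy gate, the two wire normals lie on opposite sides of $-u_{\hat r}$, which determines the sign of $t_{\hat r}$. Finally, $\bar z_{\hat r}$ is near $(1,1)$ for a left term and near $(1,-1)$ for a right term. This gives (iii). □

*Proof of Lemma IV.2.* For constraints, put $z_j=\varepsilon\bar z_j$ and $y_j=\varepsilon\bar y_j$. Put $p_v=y_j+u_v$ for $v\in O(j)$, and $p_r=z_j+u_r$ for a term $r$ of $j$.

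Let $\bar w_f$ be the pivot of $L_f$. In the coordinate $w=z/\varepsilon$, the unit circle about $p_f$ has equation

$$\langle u_f,w-\bar w_f\rangle=\tfrac\varepsilon2|w-\bar w_f|^2.$$

At $\varepsilon=0$ this is $L_f$. Since the lines are nonparallel, the implicit function theorem gives an intersection $z_{\hat r}=\varepsilon\bar z_{\hat r}+O(\varepsilon^2)$ of the circles about $p_r$ and $p_{v(r)}$. Likewise, the straight line through $z_{\hat r}$ normal to $u_{\hat r}$ meets the circle about $p_{r^-}$ at a point $y_{\hat r}=\varepsilon\bar y_{\hat r}+O(\varepsilon^2)$. Put $p_\gamma=z_\gamma+u_\gamma$. All these points are algebraic.

In case (i), $y_\gamma-z_\gamma$ is nonzero and orthogonal to $u_\gamma$, so both distances exceed $1$. In case (ii), $|p_k-z|=1$ by construction. The discs $D(p_k)$ and $D(p'_k)$ meet only at $o_k$, so $|p'_k-z|>1$.

In case (iii), let $\bar z,\bar o_k$ be the points of the arrangement corresponding to $z,o_k$. The squared distances from $z$ to $p_k$ and $p'_k$ are

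$$1\mp2\varepsilon\langle u_k,\bar z-\bar o_k\rangle+O(\varepsilon^2).$$

The inner product is nonzero, because $\bar o_k\in L_k$ and $\bar z\notin L_k$. □

### C. Passing to the convex hull

*Proof of Lemma IV.3.* The $M=2|K|$ directions $\pm u_k$ are distinct. Let $2c_0$ be their least mutual distance. Choose $0<\tau<1/2$ so that:

- $6\tau\le c_0^2/M$;
- $\tau<|\langle u_k,w\rangle|$ for all $k\in K$ and $w\in\mathcal W$;
- the convex hull of the directions contains the disc $|z|\le2\tau$.

Each feature converges to its direction as $\varepsilon,\eta\to0$.

(i) Points of one pair are at distance at most $2-\eta+\max_f|d_f|<2$. Directions from different pairs are not antipodal, so their features are also at distance less than $2$. The remaining assertions follow from the convergence of the features.

(ii) If a direction $u$ has $\langle u,w\rangle>0$, then $|u-\tau w|^2=1-2\tau\langle u,w\rangle+\tau^2<1$. This persists near $u$.

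(iii) We may assume that distinct features are at least $c_0$ apart, and that $|q-z|^2\in[1-3\tau,1+3\tau]$ for $q\in Q$ and $|z|\le\tau$. Write $q\in P$ as a convex combination $\sum_i\pi_iq_i$ with one point from each feature. Number the points so that $\pi_1\ge1/M$. Then

$$\begin{aligned}|q-z|^2&=\sum_i\pi_i|q_i-z|^2-\sum_{i<j}\pi_i\pi_j|q_i-q_j|^2\\&\le|q_1-z|^2+(1-\pi_1)(6\tau-\pi_1c_0^2)\\&\le|q_1-z|^2.\end{aligned}$$

Set $\phi(q)=q_1$.

(iv) For $|z|\le\tau$ we have $\langle q,q-z\rangle>0$, so $|sq-z|$ increases for $s\ge1$. For the second assertion, let $q\to u_k$ and $q'\to-u_k$, and suppose that $sq,s'q'\in D(z)$ with $s,s'\ge1$. The bound $|sq-s'q'|\le2$ forces $s,s'\to1$, and then $z\to0$. Hence $|z|\le\tau$ once the features are close enough to their directions. □
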